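# Sharp Thresholds for Uniform Mixing of Stereographic Multiple-Try Metropolis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stereographic Metropolis samplers are uniformly ergodic, so their mixing time is bounded independently of the starting point. We determine when this bound is polynomial in the dimension $d$. For Gaussian and Student's $t$ targets there is a sharp transition in the ratio of the mean to the smallest eigenvalue of the precision matrix. Below an explicit threshold, the sampler mixes from every point in $O(d\log d)$ iterations. Above it, the spectral gap is exponentially small for every location, radius and step size, and for any subexponential number of candidates. Square-root weights lower the threshold, and globally-balanced weights fail even on the standard Gaussian. Over strongly log-concave targets, the critical condition number is exactly $2$. For product targets with tails $e^{-|t|^p}$, $p<2$, no preconditioner avoids the slowdown. A short ladder of step sizes removes the obstruction and gives a gradient-free sampler that mixes from every point in $\widetilde O(\kappa d)$ iterations at condition number $\kappa$.

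## 1. Introduction

Markov chain Monte Carlo (MCMC) algorithms on $\mathbb R^d$ usually take longer to converge the further out they start. The stereographic random-walk Metropolis (SRWM) algorithm of Yang, Łatuszyński and Roberts (2024) avoids this by transporting the target $\pi$ to a density $\pi_S$ on the sphere $\mathbb S^d$, with infinity at the north pole. It then runs a random walk $Q_h$ of step size $h$ on the sphere. Wang and Yang (2025) combine this with the multiple-try method of Liu, Liang and Wong (2000), obtaining Algorithm 1. The case $N=1$ is SRWM.

> **Algorithm 1: Stereographic multiple-try Metropolis (SMTM).**
> Input: state $z\in\mathbb S^d$ and weights $\omega(z,y)=g(\pi_S(y)/\pi_S(z))$.
> - Generate independent candidates $\hat z_1,\dots,\hat z_N\sim Q_h(z,\cdot)$ and put $S=\sum_i\omega(z,\hat z_i)$.
> - Set $y=\hat z_j$ with probability $\omega(z,\hat z_j)/S$.
> - Generate independent $z_1^*,\dots,z_{N-1}^*\sim Q_h(y,\cdot)$ and put $S^*=\omega(y,z)+\sum_i\omega(y,z_i^*)$.
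> - Move to $y$ with probability $1\wedge\dfrac{\pi_S(y)\,\omega(y,z)\,S}{\pi_S(z)\,\omega(z,y)\,S^*}$, and otherwise stay at $z$.

As in Wang and Yang (2025), GB-SMTM uses the globally-balanced weight $g(t)=t$, and LB-SMTM uses the locally-balanced weight $g(t)=\sqrt t$. The functions $1\wedge t$ and $t/(1+t)$ are also locally balanced (Zanella, 2020). We call these two the *bounded weights*.

A central guarantee for these samplers is uniform ergodicity when $\pi_S$ is bounded (Yang et al., 2024; Wang and Yang, 2025, Theorem 2.4). It says that
$$T_{\rm mix}=\min\Big\{n:\ \sup_{x\in\mathbb R^d}\|P^n(x,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\}$$
is finite. The proofs use compactness and give no useful dependence on $d$. Optimal scaling results in the same papers favour the stereographic samplers over their Euclidean versions, but concern the stationary phase. Wang and Yang (2025, Proposition 4.4) also bound the tail acceptance probability from below when $N=\infty$. They conclude that SMTM avoids the pathology of globally-balanced weights studied by Gagnon, Maire and Zanella (2023) and Caprio, Power and Wang (2025). The constant in that bound depends on $d$.

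The closest quantitative work is that of Milinanni, Farghly and Yang (2026). From a polynomially warm start, they prove that SRWM mixes in $O(d^2\log d)$ iterations on a class that includes well-conditioned Gaussian targets and Student's $t$ targets with order $d$ degrees of freedom. Under radial symmetry and a curvature condition they obtain $O(d\log d)$. Their argument excludes a cap around the north pole. For a different compactification, Brešar and Mijatović (2026) obtain cold-start bounds of order $d^3$, with logarithmic factors that depend on the starting point. Euclidean random-walk Metropolis (RWM) has spectral gap at least of order $1/(\kappa d)$ on log-concave targets of condition number $\kappa$ (Andrieu, Lee, Power and Wang, 2024), but it is not uniformly ergodic (Mengersen and Tweedie, 1996).

We analyse the polar cap itself and show that it produces a phase transition. For an elliptical target, let $\rho\ge1$ be the mean eigenvalue of the precision matrix divided by its smallest eigenvalue. The critical values of $\rho$ are as follows.

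| Sampler | Student's $t$, $\nu=\gamma d$, $\gamma>1$ | Gaussian |
|---|---|---|
| SRWM, or SMTM with a bounded weight | $2\gamma/(\gamma+1)$ | $2$ |
| LB-SMTM, $N\ge2$ | $\sqrt{2\gamma/(\gamma+1)}$ | $3/2$ |
| GB-SMTM, $N\ge2$ | $1$ | $1$ |

Below the critical value, the standard tuning gives $T_{\rm mix}=O(d\log d)$ for fixed $N$. Above it, $T_{\rm mix}\ge e^{cd}/N$ for every location, radius and step size. No reversible rule for choosing among the candidates improves on the first row. Thus the warm-start hypothesis of Milinanni et al. cannot be dropped, and adding a second candidate can turn a rapidly mixing sampler into an exponentially slow one. We also show that a few different step sizes restore rapid mixing from every point.

Section 2 collects the basic estimates. Section 3 gives the thresholds, Section 4 treats non-elliptical targets, and Section 5 introduces the ladder of step sizes. Proofs are in the appendices.

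## 2. Stereographic Kernels

### 2.1. Notation

Throughout, $d\ge2$. The positive constants $c,C$ may change from line to line. They never depend on $d$, $N$ or the tuning parameters.

Write $z=(v,u)\in\mathbb S^d\subset\mathbb R^d\times\mathbb R$. Let $\mathscr N=(0,1)$ be the north pole and put $s=1-u=\|z-\mathscr N\|^2/2$. The projection and the transformed density are
$$x=\mu+\Sigma^{1/2}v/s,\qquad \pi_S(z)=\pi(x)\,s^{-d}\det\Sigma^{1/2}.$$
We identify $x$ with $z$, and write $\ell$ for $\log\pi_S$ up to an additive constant. Except in Theorem 4.2, $\Sigma=R^2I$. Spherical length is then $s\|dx\|/R$. All targets are continuous and positive on $\mathbb R^d$.

The proposal $Q_h(z,\cdot)$ is the law of
$$\hat z=\hat\lambda\,(z+h\xi),\qquad \hat\lambda=(1+h^2\|\xi\|^2)^{-1/2},$$
where $\xi$ is a standard Gaussian vector in the tangent space at $z$. Its density is $q_h(z,\cdot)$. The probability that SRWM leaves $z$ is
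$$\alpha_h(z)=\mathbb E\big[1\wedge \pi_S(\hat z)/\pi_S(z)\big].$$

If $g(t)=tg(1/t)$, the acceptance probability in Algorithm 1 is $1\wedge S/S^*$. Accepted moves then have density $q_h(z,y)a(z,y)$, where
$$a(z,y)=\mathbb E\,\frac{N\omega(z,y)}{\max\big\{\omega(z,y)+\sum_{i<N}\omega(z,\hat z_i),\ \omega(y,z)+\sum_{i<N}\omega(y,z_i^*)\big\}}.\tag{2.1}$$
For a bounded weight the denominator is at most $N$, so
$$a(z,y)\ge\tfrac12\big(1\wedge\pi_S(y)/\pi_S(z)\big).\tag{2.2}$$
In that case, $\pi_S(z')\le\pi_S(z)$ implies
$$1-\|P(z,\cdot)-P(z',\cdot)\|_{\rm TV}\ge\tfrac12\big(\alpha_h(z)-\|Q_h(z,\cdot)-Q_h(z',\cdot)\|_{\rm TV}\big).\tag{2.3}$$

### 2.2. The Proposal in High Dimensions

**Lemma 2.1.** *The density $q_h$ is symmetric and smooth. For $h\le1$ it satisfies $q_h\le(C\sqrt d/\theta)^d$, where $\theta=1\wedge h\sqrt d$. For $h\le d^{-1/2}$,*
$$\|Q_h(z,\cdot)-Q_h(z',\cdot)\|_{\rm TV}\le 2\operatorname{dist}(z,z')/h .$$

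*Proof.* See Appendix A.1.

The next lemma shows that certain statistics of the random walk are almost deterministic. Let $A$ be symmetric with spectrum in $[1,\kappa]$, and put $\rho=\operatorname{tr}A/d$ and $G=v^TAv$. Define
$$\lambda=(1+h^2d)^{-1/2},\quad \tau=1-\lambda,\quad s_j=1-\lambda^ju,\quad G_j=\lambda^{2j}G+(1-\lambda^{2j})\rho .$$

**Lemma 2.2.** *Let $Z_1\sim Q_h(z,\cdot)$ and $Z_2\sim Q_h(Z_1,\cdot)$, with any $h>0$. Let $b\in\mathbb R^d$ be a unit vector and $d^{-1/2}\le\eta\le1/2$. With probability at least $1-Ce^{-c\eta^2d}$, for $j=1,2$,*
$$|s(Z_j)-s_j|+|G(Z_j)-G_j|\le C\eta\sqrt{\tau s_1},\qquad |b\cdot(v(Z_j)-\lambda^jv)|\le C\eta\sqrt\tau .$$
*The constants depend only on $\kappa$.*

*Proof.* See Appendix A.2.

**Lemma 2.3.** *Let $\mu=0$ and $\pi\propto e^{-U}$, where $U\in C^2$, $\|\nabla^2U\|\le L$ and $LR^2\ge d$. Suppose $U$ has a global minimiser of norm at most $R$. If $h\le s/(4\sqrt d)$, then with probability at least $3/8$,*
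$$s(\hat z)\ge s/2\quad\text{and}\quad \ell(\hat z)\ge\ell(z)-CLR^2h^2d/s^2,$$
*where $C$ is absolute.*

*Proof.* See Appendix A.3.

### 2.3. Criteria for Slow and Rapid Mixing

An *$N$-candidate kernel* is a $\pi_S$-reversible kernel that draws $N$ points, each with marginal law $Q_h(z,\cdot)$, and then moves to one of them or stays at $z$. The dependence between the candidates and the selection rule are arbitrary. Algorithm 1 is such a kernel for every positive weight. We call $P$ *exponentially slow* if
$$\operatorname{Gap}(P)\le Ne^{-cd}\qquad\text{and}\qquad T_{\rm mix}\ge e^{cd}/N .$$

The first part of the following lemma is the standard holding-probability bound; see Brown and Jones (2022). The second is due to Pozza and Zanella (2024, Theorem 1).

**Lemma 2.4.** *If $P(z,\{z\}^c)\le\eta$ on a set of positive measure, then $\operatorname{Gap}(P)\le2\eta$ and $T_{\rm mix}\ge3/(4\eta)$. Every $N$-candidate kernel satisfies $P(z,\{z\}^c)\le N\alpha_h(z)$ for almost every $z$.*

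*Proof.* See Appendix A.4.

The function $\alpha_h$ is continuous off the pole, and so is the probability that GB-SMTM or LB-SMTM moves. It therefore suffices to show that these quantities are exponentially small at a single point.

A measure $\pi$ has *Gaussian isoperimetry with constant $\psi$* if
$$\pi(E^\delta)\ge\Phi\big(\Phi^{-1}(\pi(E))+\psi\delta\big)$$
for all Borel sets $E$ and all $\delta>0$. Here $E^\delta$ is the $\delta$-neighbourhood of $E$ and $\Phi$ is the normal distribution function. *Exponential isoperimetry* is the same inequality with the Laplace distribution function in place of $\Phi$.

The next lemma combines known conductance-profile arguments (Lovász and Simonovits, 1993; Goel, Montenegro and Tetali, 2006; Chen, Dwivedi, Wainwright and Yu, 2020; Andrieu et al., 2024).

**Lemma 2.5.** *Let $P$ be $\pi$-reversible on $\mathbb R^d$ or $\mathbb S^d$. Suppose that for some $\beta\in(0,1]$, $\delta>0$, $T\ge1$ and $M\ge16$:*

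1. *$\|P(z,\cdot)-P(z',\cdot)\|_{\rm TV}\le1-\beta$ whenever $\operatorname{dist}(z,z')\le\delta$;*
2. *for every $z$ there is a probability measure $\nu_z\le M\pi$ with $P^T(z,\cdot)\ge\beta\nu_z$.*

*If $\pi$ has Gaussian isoperimetry with constant $\psi$, then, with $C$ absolute,*
$$T_{\rm mix}\le C\beta^{-3}\big(T+\log M+(\psi\delta)^{-2}\log\log M\big).$$
*Under exponential isoperimetry, the same holds with $\log M$ in place of $\log\log M$.*

*Proof.* See Appendix A.5.

## 3. Thresholds for Elliptical Targets

### 3.1. The Phase Transition

For $\gamma\in[1,\infty]$ consider
$$\pi(x)\propto\exp\big(-d\,\phi(x^TAx/d)\big),\qquad \phi(y)=\begin{cases}\frac{\gamma+1}2\log(1+y/\gamma),&\gamma<\infty,\\ y/2,&\gamma=\infty.\end{cases}\tag{3.1}$$
This is Student's $t$ distribution with $\nu=\gamma d$ degrees of freedom, or a Gaussian if $\gamma=\infty$. After rescaling, $A$ has smallest eigenvalue $1$ and largest eigenvalue at most $\kappa$. Recall that $\rho=\operatorname{tr}A/d$. Define
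$$\rho_1=\frac{2\gamma}{\gamma+1},\quad \rho_2=\sqrt{\rho_1}\quad(\gamma<\infty),\qquad\qquad \rho_1=2,\quad\rho_2=\frac32\quad(\gamma=\infty).$$
Fix $\epsilon>0$. In this section the constants depend only on $(\gamma,\kappa,\epsilon)$, and $d$ is large in terms of these parameters.

**Theorem 3.1.** *Let $\gamma\in[1,\infty]$. For every $\mu\in\mathbb R^d$, $R>0$ and $h>0$:*

- *(a) if $\rho\ge\rho_1+\epsilon$, every $N$-candidate kernel is exponentially slow;*
- *(b) if $\rho\ge\rho_2+\epsilon$ and $N\ge2$, LB-SMTM is exponentially slow;*
- *(c) if $\rho\ge1+\epsilon$ and $N\ge2$, GB-SMTM is exponentially slow.*

*Proof.* See Appendix B.1.

**Theorem 3.2.** *Let $\gamma\in(1,\infty]$, $\mu=0$, $R=\sqrt d$ and $h=1/d$.*

- *(a) If $\rho\le\rho_1-\epsilon$, then SRWM, and SMTM with a bounded weight and any $N$, satisfy $T_{\rm mix}\le Cd\log d$.*
- *(b) If $\rho\le\rho_2-\epsilon$ and $2\le N\le e^{cd}$, then LB-SMTM satisfies $T_{\rm mix}\le N^Cd\log d$.*

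*Proof.* See Appendix B.2.

For $h=1/d$ and fixed $N$, one iteration changes $u$ by $O(1/d)$ in mean absolute value. Chains started near opposite poles therefore need order $d$ iterations to meet. At this tuning, Theorem 3.2 is sharp up to the logarithm.

The thresholds have a simple informal explanation. Near the pole, the transformed Student density is approximately proportional to $\|v\|^{2\nu}(v^TAv)^{-(\nu+d)/2}$. A proposal adds to $v$ a nearly orthogonal vector of nearly fixed length. If $Av=v$, this multiplies $\|v\|^2$ by some factor $1+t$ and $v^TAv$ by $1+\rho t$. After $j$ steps, $\ell$ has changed by about $d\,f(jt)$, where
$$f(t)=\gamma\log(1+t)-\tfrac{\gamma+1}2\log(1+\rho t).\tag{3.2}$$
For the Gaussian, the change is a large multiple of $f(jt)$ with
$$f(t)=1-\frac{1+\rho t}{(1+t)^2}.\tag{3.3}$$
Every kernel is blocked where $f(t)<0$, and $f'(0)$ changes sign at $\rho_1$. LB-SMTM compares the gain of the first step with that of the second. It is therefore also blocked where $f(2t)>2f(t)$, and $f''(0)$ changes sign at $\rho_2$. Reducing $h$ only moves these states closer to the pole. The limit $\gamma\to\infty$ does not commute with the approach to the pole, which is why $\rho_2$ jumps from $\sqrt2$ to $3/2$.

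**Remark 3.3.** The Gaussian with covariance $\frac13(I+\frac2d\mathbf 1\mathbf 1^T)$ has pairwise correlations $2/(d+2)$, condition number $3$ and $\rho=3-2/d$. Suitably tuned RWM has spectral gap at least $c/d$ on this target. By Theorem 3.1(a), SRWM and every version of SMTM have gap at most $Ne^{-cd}$ for all $(\mu,R,h)$.

### 3.2. Globally-Balanced Weights

GB-SMTM is slow even for a centred isotropic target, and from every sufficiently remote point.

**Proposition 3.4.** *Let $A=I$, $\gamma\in(1,\infty]$, $\mu=0$, $R=\sqrt d$, $h\le d^{-1/2}$ and $N\ge2$. From every $x$ with $\|x\|\ge3/h$, GB-SMTM moves with probability at most $Ne^{-cd}$.*

*Proof.* See Appendix B.3.

Every candidate lies further from the pole than the current state, and the auxiliary points lie further still. The auxiliary points then dominate the acceptance ratio. The simulation of Wang and Yang (2025, Section 5.1), in which GB-SMTM leaves a remote start quickly at $d=100$, suggests the opposite behaviour. Our statement is asymptotic, and we have not rerun that experiment.

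## 4. Beyond Elliptical Targets

### 4.1. The Critical Condition Number

The threshold $2$ governs the whole strongly log-concave class, and here we also settle the critical case.

**Theorem 4.1.** *Let $\mathcal P_\kappa$ consist of the targets $\pi\propto e^{-U}$ with $U\in C^2$, $\nabla U(0)=0$ and $I\preceq\nabla^2U\preceq\kappa I$. Let $d$ be large in terms of $\kappa$.*

- *(a) If $\kappa\le2$, take $\mu=0$, $R=\sqrt d$ and $h=1/d$. Then SRWM, and SMTM with a bounded weight and any $N$, satisfy $T_{\rm mix}\le Cd\log d$ for every $\pi\in\mathcal P_\kappa$.*
- *(b) If $\kappa>2$, there is a $\pi\in\mathcal P_\kappa$ on which every $N$-candidate kernel is exponentially slow, for all $(\mu,R,h)$.*

*Proof.* See Appendix C.1.

### 4.2. Product Targets and Preconditioning

An elliptical target can be made isotropic by a suitable $\Sigma$, which one may try to learn adaptively (Bell, Łatuszyński and Roberts, 2024). For many product targets, no choice of $\Sigma$ works.

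**Theorem 4.2.** *Let $0<p<2$, and let $f_0$ be a continuous density on $\mathbb R$ such that $\log f_0(t)+a_0|t|^p$ is bounded for some $a_0>0$. Let $\pi(x)=\prod_if_0(x_i)$, with $d$ large in terms of $f_0$. For every $\mu$, every positive definite $\Sigma$ and every $h\le1$, every $N$-candidate kernel satisfies*
$$\operatorname{Gap}(P)\le Ne^{-d},\qquad T_{\rm mix}\ge e^d/N.$$

*Proof.* See Appendix C.2.

The theorem covers products of Laplace or logistic densities. The rescaled logistic density satisfies the assumptions under which Wang and Yang (2025, Theorem 3.6) prove that SMTM dominates Euclidean multiple-try Metropolis in expected squared jumping distance. That dominance is thus compatible with an exponentially small spectral gap.

## 5. A Ladder of Step Sizes

The location of the obstruction depends on $h$, which suggests using several step sizes. Mixtures of kernels (Tierney, 1994), candidates with different proposal laws (Casarin, Craiu and Leisen, 2013) and randomised step sizes (Qin, 2026) are established devices. We show that a short geometric ladder gives a nearly linear bound, uniformly in the starting point.

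Assume the hypotheses of Lemma 2.3 on $\mu$, $U$ and $R$. Put $\pi_*=\min_{\|x\|\le3R}\pi_S$, and let $D\ge3R$ satisfy
$$\pi_S\le\pi_*\quad\text{on }\{\|x\|\ge D\}.\tag{5.1}$$
Define
$$h_0=\frac1{4R\sqrt{Ld}},\qquad J=\lceil\log_2(D/R)\rceil,\qquad \mathcal H=\{d^{-1/2}\}\cup\{4^{-j}h_0:0\le j\le J\}.$$
*Ladder SMTM* is Algorithm 1 with a bounded weight and with $Q_h$ replaced by the symmetric kernel $(J+2)^{-1}\sum_{h\in\mathcal H}Q_h$. It uses no gradients and no additional target evaluations.

**Theorem 5.1.** *In each case below, (5.1) holds, and Ladder SMTM satisfies the stated bound for every $N\ge1$.*

- *(a) Let $mI\preceq\nabla^2U\preceq LI$ and $\kappa=L/m$. Suppose $d/L\le R^2\le d/m$ and the mode has norm at most $R$. With $D=16\kappa R$ and an absolute constant $C$,*
$$T_{\rm mix}\le C\,\kappa d\,\log(\kappa d)\,\log^3(2\kappa).$$
- *(b) For the targets (3.1) with $\gamma>1$ and any $\rho\le\kappa$, take $R=\sqrt d$, $L=6\kappa$ and $D=C\sqrt d$. Then $T_{\rm mix}\le Cd\log d$, with constants depending only on $(\gamma,\kappa)$.*
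- *(c) For the product of standard logistic densities, take $R=\sqrt d$, $L=1$ and $D=Cd^2$. Then $T_{\rm mix}\le Cd^2\log^4d$.*

*Proof.* See Appendix D.

Up to logarithms, part (a) matches the bound of Andrieu et al. (2024) for RWM from a well-chosen initial distribution. Here it holds from every point of $\mathbb R^d$.

## 6. Conclusion

With a single step size, the uniform ergodicity of stereographic Metropolis can hold at an exponentially slow rate. For Gaussian and Student's $t$ targets, and over the strongly log-concave class, we have located the transition exactly. In the worst case, bounded weights are more robust than square-root weights, and varying the step size achieves what subexponentially many candidates cannot.

The slow states lie in the tails under the standard tuning, so these results are consistent with good behaviour from a warm start. We have not treated the critical cases $\rho=\rho_1$ and $\rho=\rho_2$ in general, optimised the factor $N^C$ in Theorem 3.2(b), or considered adaptation that never stops.

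## Appendix A. Proofs in Section 2

### A.1. Proof of Lemma 2.1

The map $y\mapsto y/(z\cdot y)-z$ sends $\hat z$ to $h\xi$ and has Jacobian $(z\cdot y)^{-(d+1)}$. This gives the known formula (see Milinanni et al., 2026)
$$q_h(z,y)=(2\pi h^2)^{-d/2}(z\cdot y)^{-(d+1)}\exp\Big(-\frac{(z\cdot y)^{-2}-1}{2h^2}\Big)\mathbf 1_{\{z\cdot y>0\}}.$$
It is smooth and symmetric. Its maximum is attained at $(z\cdot y)^{-2}=1\vee h^2(d+1)$. Hence $q_h\le h^{-d}(1\vee h^2(d+1))^{(d+1)/2}$, which gives the stated bound.

Let $e$ be a unit tangent vector at $z$. The derivative of $\log q_h(\cdot,\hat z)$ at $z$ in direction $e$ is
$$(e\cdot\xi)\big(h^{-1}+h(\|\xi\|^2-d-1)\big).$$
Its mean absolute value is at most $h^{-1}+h\sqrt{2d+1}$, which is at most $3/h$ when $h\le d^{-1/2}$. Integrate along a geodesic from $z$ to $z'$. ∎

### A.2. Proof of Lemma 2.2

Write $\xi=(\xi',\xi_{d+1})$. Then $\operatorname{Var}\xi_{d+1}=\|v\|^2\le2s$ and $\mathbb E\,\xi'^TA\xi'=\rho d-G$. By Gaussian tail bounds and Bernstein's inequality, the following hold with probability at least $1-Ce^{-c\eta^2d}$:
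$$\big|\|\xi\|^2-d\big|\le\eta d,\qquad |\xi'^TA\xi'-\rho d|\le C\eta d,$$
$$|\xi_{d+1}|+|\xi'^TAv|\le C\eta\sqrt{ds},\qquad |b\cdot\xi'|\le\eta\sqrt d .$$
Since $\lambda^2h^2d=1-\lambda^2\le2\tau$, we get $\hat\lambda=\lambda(1+O(\eta\tau))$ and $\lambda h\sqrt d\le\sqrt{2\tau}$. Also $s_1=\tau+\lambda s$, so $\tau\le s_1$, $s\le4s_1$ and $G_1\le Cs_1$.

Substituting in $v(Z_1)=\hat\lambda(v+h\xi')$, $u(Z_1)=\hat\lambda(u+h\xi_{d+1})$ and
$$G(Z_1)=\hat\lambda^2\big(G+2h\,\xi'^TAv+h^2\xi'^TA\xi'\big)$$
proves the case $j=1$.

For $j=2$, apply this case conditionally on $Z_1$. On the first event, $\tau+\lambda s(Z_1)\le Cs_1$. The affine map $(s,G,v)\mapsto(s_1,G_1,\lambda v)$ is a contraction, so the errors of the two steps add. ∎

### A.3. Proof of Lemma 2.3

Along a unit-speed great circle, $|\dot s|\le\sqrt{2s}$, $|\ddot s|\le1$ and $\|\ddot v\|=\|v\|\le\sqrt{2s}$. Differentiating $x=Rv/s$ gives $\|\dot x\|=R/s$ and $\|\ddot x\|\le CRs^{-3/2}$. Moreover, $\|\nabla U(x)\|\le L(R+\|x\|)\le CLRs^{-1/2}$. Thus $\ell=-U-d\log s$ satisfies
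$$|\ddot\ell|\le CLR^2/s^2+Cd/s\le CLR^2/s^2.$$

The event $\|\xi\|\le2\sqrt d$ has probability at least $3/4$. On it, the proposals generated by $\xi$ and $-\xi$ lie symmetrically about $z$ on a great circle, at distance at most $2h\sqrt d\le s/2$. The function $s(\cdot)$ is at least $s/2$ on this arc. The average of the two increments of $\ell$ is therefore at least $-CLR^2h^2d/s^2$, and so is one of them. The claim follows from the symmetry of $\xi$. ∎

### A.4. Proof of Lemma 2.4

Take a subset $E$ of the given set with $0<\pi(E)\le1/2$. Its indicator has Dirichlet form at most $\eta\pi(E)$ and variance at least $\pi(E)/2$. For $z\in E$ we also have $P^n(z,\{z\})\ge1-n\eta$, while $\pi$ has no atoms. This proves the first assertion.

Off the diagonal, the measure $\pi_S(dz)P(z,dy)$ has density at most $N\pi_S(z)q_h(z,y)$. By reversibility, this density is at most $Nq_h(z,y)\,(\pi_S(z)\wedge\pi_S(y))$. Integrate over $y$. ∎

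### A.5. Proof of Lemma 2.5

If $\pi(E)=p\le1/2$, isoperimetry gives $\pi(E^\delta\setminus E)\ge p\,I(p)$, where
$$I(p)=c\min\{1,\psi\delta\sqrt{\log(1/p)}\}\qquad\text{or}\qquad I(p)=c\min\{1,\psi\delta\}$$
in the Gaussian and exponential cases respectively.

The kernel $K=P^2$ also satisfies hypothesis 1. Put
$$E_1=\{z\in E:K(z,E^c)<\beta/2\},\qquad E_2=\{z\notin E:K(z,E)<\beta/2\},$$
and let $E_3$ be the complement of their union. The sets $E_1$ and $E_2$ are at distance at least $\delta$. If either has mass below $p/2$, then $\pi(E_3)\ge p/2$. Otherwise, enlarging the smaller one gives $\pi(E_3)\ge pI(p)/2$. By reversibility,
$$\int_EK(z,E^c)\,\pi(dz)\ge\tfrac\beta4\pi(E_3)\ge\tfrac\beta8\,pI(p).$$
Let $\mathcal E$ be the Dirichlet form of $K$. Cheeger's inequalities (Lawler and Sokal, 1988) give $\operatorname{Gap}(K)\ge c\beta^2I(1/2)^2$. They also give $\mathcal E(w)\ge c\beta^2I(p)^2\|w\|_2^2$ for every $w\ge0$ supported on a set of mass at most $p\le1/2$.

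Let $f_n$ be the density of $\nu_zP^n$ with respect to $\pi$, and let $V_n=\operatorname{Var}_\pi f_n$. Then $V_0\le M$ and $V_n-V_{n+1}=\mathcal E(f_n)$. If $V_n\ge8$, the function $w=(f_n-V_n/4)_+$ has support of mass at most $4/V_n$. It satisfies $\|w\|_2^2\ge V_n/2$ and $\mathcal E(w)\le\mathcal E(f_n)$. Hence, in all cases,
$$V_{n+1}\le\big(1-c\beta^2I(\tfrac12\wedge\tfrac4{V_n})^2\big)V_n .$$
Summing the times needed to halve $V_n$ gives $V_{n_0}\le1/16$ for some
$$n_0\le C\beta^{-2}\sum_{k=1}^{\lceil\log_2M\rceil}I(2^{-k})^{-2}.$$
The sum is at most $C(\log M+(\psi\delta)^{-2}\log\log M)$ in the Gaussian case, and at most $C(1+(\psi\delta)^{-2})\log M$ in the exponential case.

Now $\|\nu_zP^{n_0}-\pi\|_{\rm TV}\le1/8$ for all $z$. Any two rows of $P^{T+n_0}$ are therefore within total variation distance $1-3\beta/4$. Iterating this bound $C/\beta$ times completes the proof. ∎

## Appendix B. Proofs in Section 3

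### B.1. Proof of Theorem 3.1

Translate so that the sphere is centred at the origin and the target at $m=-\mu$. Put $Y=(x-m)^TA(x-m)$, so that
$$\ell=-d\log s-d\,\phi(Y/d).$$
The function $\phi$ is increasing and $1$-Lipschitz. Call $z$ a *trap* if $\ell(Z_1)\le\ell(z)-cd$ with probability at least $1-Ce^{-cd}$. At a trap, $\alpha_h\le Ce^{-cd}$. By Lemma 2.4, the existence of a trap makes every $N$-candidate kernel exponentially slow.

Choose a unit vector $e$ with $Ae=e$ and $e\cdot m\ge0$. We consider only points of the ray $x=m+re$, $r\ge0$. On this ray, $Y=r^2$ and $\|x\|^2\ge\|m\|^2+r^2$. Parametrise it by
$$t=\frac{s_1}s-1=\frac{\tau u}s,\qquad\text{so that}\qquad \|x\|^2=(\tau+2t)\frac{R^2}\tau .\tag{B.1}$$
Let $t_m$ be the value of $t$ at $x=m$. Every $t\ge t_m$ is attained on the ray.

**Step 1: concentration.** Define
$$k_j=\frac{\lambda^js}{s_j},\qquad Y_j=(k_jx-m)^TA(k_jx-m)+\frac{\rho R^2(1-\lambda^{2j})}{s_j^2}.$$
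We claim that for fixed $t>0$ and $\eta>0$, with probability at least $1-Ce^{-cd}$,
$$\Big|\frac{s(Z_j)}{s_j}-1\Big|\le\eta,\qquad\Big|\frac{Y(Z_j)}{Y_j}-1\Big|\le\eta\qquad(j=1,2).\tag{B.2}$$
Here the constants may also depend on $t$ and $\eta$.

Indeed, $s\le\tau/t$. Hence $\tau\le s_j\le C\tau$, $G_j\le C\tau$ and $\|v\|\le C\sqrt\tau$. By (B.1), $\|m\|\le CR/\sqrt\tau$. Now
$$Y=R^2G/s^2-2R\,m^TAv/s+m^TAm,$$
and $Y_j$ is this expression evaluated at $(s_j,G_j,\lambda^jv)$. Lemma 2.2, with $b$ parallel to $Am$ and a small parameter $\eta'$, gives $|Y(Z_j)-Y_j|\le C\eta'R^2/\tau$. Since $Y_j\ge cR^2/\tau$, the claim follows.

**Step 2: a deterministic inequality.** Write $k=k_1=\lambda/(1+t)$, so that $1-k=\tau/s_1$. The last term of $Y_1$ equals $B\|x\|^2$, where
$$B=\rho(1-k)\frac{1+\lambda}{(1+t)(1+u)}\ge k(1-k).$$
Use $A\succeq I$, the bound $\|x\|\ge r$, and the identity
$$\|kx-m\|^2+k(1-k)\|x\|^2=kr^2+(1-k)\|m\|^2.$$
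They give
$$Y_1\ge(k^2+B)\,r^2\ge kr^2.\tag{B.3}$$

**Step 3: four cases.** The constants $t_*,K,\delta,t_0$ are chosen in this order below. They depend only on $(\gamma,\kappa,\epsilon)$, and satisfy $K\ge1$ and $t_0\le\delta\le\min\{t_*,1/(40K)\}$.

*Case 1: $t_m\le t_0$, $\tau\le\delta$ and $R^2\ge Kd\tau$.* Let $f$ be as in (3.2) or (3.3). For $\gamma<\infty$,
$$f'(0)=\gamma-\tfrac{\gamma+1}2\rho,\qquad f''(0)=\tfrac{\gamma+1}2\rho^2-\gamma.$$
For $\gamma=\infty$, $f'(0)=2-\rho$ and $f''(0)=4\rho-6$. We can therefore choose $t_*,\eta_*>0$, uniformly over the admissible $\rho\le\kappa$, such that in the respective parts of the theorem
$$\text{(a) }f(t_*)\le-3\eta_*,\qquad\text{(b) }f(t_*)-\tfrac12f(2t_*)\le-3\eta_*,\qquad\text{(c) }f(t_*)-f(2t_*)\le-3\eta_* .$$
For (a) and (b), take $t_*$ small. For (c), we may assume $\gamma>1$, since the case $\gamma=1$ follows from (a). If $\gamma<\infty$, take $t_*$ large, using $f(2t)-f(t)\to\frac{\gamma-1}2\log2$. If $\gamma=\infty$, take $t_*=1$, using $f'>0$ on $[1,\infty)$.

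Take the point of the ray with $t=t_*$. As $\delta\to0$, we have $s\to0$ and, by (B.1), $\|m\|/\|x\|\to0$. Uniformly in the other parameters, it follows that
$$\frac{s_j}s\to1+jt_*,\qquad \frac{Y_j}{r^2}\to\frac{1+\rho jt_*}{(1+jt_*)^2}.$$
For small $\delta$ we also have $r^2\ge t_*Kd$. Put $\Gamma=d$ if $\gamma<\infty$ and $\Gamma=r^2/2$ if $\gamma=\infty$. Choose $K$ large, and then $\delta$ and the tolerance in (B.2) small. Then $\Gamma\ge d$ and, with probability at least $1-Ce^{-cd}$,
$$|\ell(Z_j)-\ell(z)-\Gamma f(jt_*)|\le\eta_*\Gamma\qquad(j=1,2).\tag{B.4}$$

In part (a), this shows that $z$ is a trap. In parts (b) and (c), generate in advance one auxiliary point for each candidate, and use it as $z_1^*$ if that candidate is selected. Each of the $N$ pairs has the law of $(Z_1,Z_2)$. So (B.4) holds for all of them, except with probability $CNe^{-cd}$. The LB and GB acceptance probabilities are respectively at most
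$$\sum_{i=1}^N\sqrt{\frac{\pi_S(\hat z_i)\pi_S(y)}{\pi_S(z)\pi_S(z_1^*)}}\qquad\text{and}\qquad\sum_{i=1}^N\frac{\pi_S(\hat z_i)}{\pi_S(z_1^*)}.\tag{B.5}$$
By (B.4), the relevant one is at most $Ne^{-\eta_*\Gamma}$. Lemma 2.4 applies.

*Case 2: $t_m\le t_0$, $\tau\le\delta$ and $R^2<Kd\tau$.* Take $t=1/(40K)$, and take $\eta=t/4$ in (B.2). Then $r^2\le3tKd$ and $1-k\le t+\tau\le2t$. By (B.3), $Y(Z_1)\ge(1-3t)r^2$ on the event (B.2). Hence
$$\frac{\ell(Z_1)-\ell(z)}d\le-\log\big((1+t)(1-t/4)\big)+9Kt^2\le-\frac t4,$$
and $z$ is a trap.

*Case 3: $t_m\le t_0$ and $\tau>\delta$.* Take $t=t_0$, so that $0<u\le t_0/\delta$. In all three parts, $\rho\ge1+\epsilon$. As $t_0\to0$, the quantity $k^2+B$ converges uniformly to
$$\lambda^2+\rho(1-\lambda^2)\ge1+\epsilon\delta.$$
Fix $t_0$ so that $k^2+B\ge1+\epsilon\delta/2$. By (B.2) and (B.3), $Y(Z_1)\ge r^2$ and $s(Z_1)\ge(1+t_0/2)s$ with probability at least $1-Ce^{-cd}$. Thus $z$ is a trap.

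*Case 4: $t_m>t_0$.* Take $x=m$, where $\pi$ is maximal. By Lemma 2.2 and $\tau\le s_1$, we have $s(Z_1)\ge(1+t_0/2)s$ with probability at least $1-Ce^{-cd}$. Again $z$ is a trap. ∎

### B.2. Proof of Theorem 3.2

We verify the hypotheses of Lemma 2.5 on the sphere. Here $\tau\asymp1/d$.

**Step 1: isoperimetry.** We use the theorem of Bakry and Ledoux (1996), in the form for convex domains given by Milman (2015). A probability measure $e^{-V}d\mathrm{vol}$ on a smooth geodesically convex domain with $\mathrm{Ric}+\nabla^2V\succeq\psi^2$ has Gaussian isoperimetry with constant $\psi$. Passing to a Lipschitz image divides the constant by at most the Lipschitz constant.

If $\pi$ is $1$-strongly log-concave, this gives $\psi=\sqrt d/2$ for $\pi_S$, because $x\mapsto z$ is $(2/R)$-Lipschitz.

For $\gamma<\infty$, give the hemisphere $\{(w,b)\in\mathbb S^d:b>0\}$ the density proportional to $b^{\nu-1}$. The function $-\log b$ is geodesically convex. Applying the theorem to the caps $\{b>b_0\}$ and letting $b_0\downarrow0$ gives the constant $\sqrt{d-1}$. Under this measure, $x=\sqrt\nu A^{-1/2}w/b$ has law $\pi$. Let $(w',b')$ be the unit vector in the direction $(\sqrt\gamma A^{-1/2}w,b)$. Then
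$$z=(2b'w',\ \|w'\|^2-b'^2),$$
which is a $C$-Lipschitz function of $(w,b)$. In both cases, therefore, $\psi\ge c\sqrt d$.

**Step 2: the log-density near the pole.** Write $p=p(z)=(s,G)$. Then
$$\ell=d\,\Psi(p),\qquad\Psi(s,G)=-\log s-\phi(G/s^2).$$
For $\gamma<\infty$, $\Psi$ equals $\gamma\log s-\frac{\gamma+1}2\log(G+\gamma s^2)$ plus a constant. The point $p$ lies in
$$\mathcal D=\{(s,G):0<s\le2,\ s(2-s)\le G\le\kappa s(2-s)\},$$
and $\Psi\le C$ on $\mathcal D$.

Put $\Lambda(s)=1$ if $\gamma<\infty$ and $\Lambda(s)=1/s$ if $\gamma=\infty$. The convex set $\{s\le G\le2\kappa s,\ 0<s\le1\}$ contains $\mathcal D\cap\{s\le1\}$, and on it
$$\|\nabla\Psi\|\le C\Lambda/s,\qquad\|\nabla^2\Psi\|\le C\Lambda/s^2.\tag{B.6}$$

The affine flow $\dot s=1-s$, $\dot G=2(\rho-G)$ preserves $\mathcal D$. Let $F$ be its map at time $r_0=-\log\lambda\asymp\tau$, so that $Fp=(s_1,G_1)$. Put $\varrho=2\rho s/G$, which lies in $(0,2\rho/(2-s)]$. Differentiating along the flow gives, as $s\to0$,
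$$s\dot\Psi=\gamma-\tfrac{\gamma+1}2\varrho+O(s),\qquad s^2\ddot\Psi=\tfrac{\gamma+1}2\varrho^2-\gamma+O(s)\qquad(\gamma<\infty),$$
$$\frac{2s^3}G\dot\Psi=2-\varrho+O(s),\qquad\frac{2s^4}G\ddot\Psi=4\varrho-6+O(s)\qquad(\gamma=\infty).$$
Along a meridian, $G=\chi s(2-s)$ with $\chi\in[1,\kappa]$ fixed. There $d\Psi/d\log s$ equals $\frac{\gamma-1}2+O(s)$ if $\gamma<\infty$, and $\chi/s-1$ if $\gamma=\infty$.

Since $\rho_2\le\rho_1$, there is a small constant $s_0$ such that on $\mathcal D\cap\{s\le4s_0\}$,
$$\dot\Psi\ge0,\qquad\frac{d\Psi}{d\log s}\ge c\Lambda\ \text{ along meridians},\qquad\text{and in part (b)}\quad\ddot\Psi\le-c\Lambda/s^2.\tag{B.7}$$

**Step 3: a set of good proposals.** Let $n=1$ in part (a) and $n=N$ in part (b). Choose $K=C_1\sqrt{\log2n}\ge1$ so that Lemma 2.2, with $\eta=K/\sqrt d$, fails with probability at most $1/(4n)$. Put
$$\sigma=\sigma(z)=\Lambda(s_1)/\sqrt{s_1}.$$
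We show that, with $\beta=(2n)^{-C}$, every $z$ has a set $\mathcal G_z$ with $Q_h(z,\mathcal G_z)\ge\beta$ whose points $y$ satisfy:

- (G1) $a(z',y)\ge\beta$ whenever $\operatorname{dist}(z,z')\le1/d$;
- (G2) $s(y)\ge c/d$ and $\ell(y)\ge\ell(z)-CK$;
- (G3) $\ell(y)\ge\ell(z)+c\sigma$ if $s(z)\le s_0$.

Let $b(z)$ be the $(1-1/(4n))$-quantile of $\ell(\hat z)-\ell(z)$, and write $W=\ell(y)-\ell(z')$. In part (a), (2.2) shows that $W\ge-B$ implies $a(z',y)\ge e^{-B}/2$, for any $B\ge0$. In part (b) we use
$$W\ge\max\{0,b(z'),b(y)\}-B\quad\Longrightarrow\quad a(z',y)\ge e^{-B}/2.\tag{B.8}$$
Indeed, with probability at least $1/2$, every weight in the denominator of (2.1) is then at most $e^{W/2+B}$.

*Outside the cap: $s(z)>s_0$.* The function $\Psi$ is $C$-Lipschitz on $[s_0/4,2]\times[0,\kappa]$. By Lemma 2.2, a proposal changes $p$ by at most $CK/d$ with probability at least $1-1/(4n)$. Hence $b\le CK$ on $\{s\ge s_0/2\}$. Take
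$$\mathcal G_z=\{y:\|p(y)-p(z)\|\le CK/d\}.$$
On this set $W\ge-CK$. The required properties follow with $B=CK$.

*Inside the cap: $s(z)\le s_0$.* Put $\Delta=\sqrt{s_1}/d$ and $K'=C_2K$, where $C_2$ is a large constant. The unlabelled constants in this construction do not depend on $C_2$. We have $\Delta/s_1\le C/\sqrt d$. By taking $d$ large, and $c$ small in the condition $N\le e^{cd}$, we can make $K'/\sqrt d$ as small as needed. All points within $CK'\Delta$ of $Fp$ then have first coordinate in $[s_1/2,2s_1]$. By (B.6), a displacement of size $\Delta$ in $\mathcal D$ changes $d\Psi$ by at most $C\sigma$ wherever $s\asymp s_1$.

Define
$$\mathcal G_z=\{y:\ \ell(y)\ge d\Psi(Fp)+c_3K'\sigma,\ \ \|p(y)-Fp\|\le CK'\Delta\}.$$
To bound its probability, we push a typical proposal away from the pole. Let $\xi_0$ be the tangent vector with $z+h\xi_0=\mathscr N/u$. Then $\|\xi_0\|^2\le Cd^2s$. Set
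$$\delta=K'\Delta/s_1,\qquad\xi^\delta=\xi_0+(1+\delta)(\xi-\xi_0).$$
The first $d$ coordinates of $z+h\xi^\delta$ are $(1+\delta)(v+h\xi')$. So the resulting proposal $\hat z^\delta$ lies on the meridian of $\hat z$. Its angle $\vartheta$ from the pole satisfies
$$\tan\vartheta=\frac{(1+\delta)\|v+h\xi'\|}{1/u+(1+\delta)h(\xi-\xi_0)_{d+1}}.$$

With probability at least $1/2$, both $\|\xi\|\le2\sqrt d$ and $\|p(\hat z)-Fp\|\le CK\Delta$. On this event $h\|\xi-\xi_0\|$ is small, so $\log(s(\hat z^\delta)/s(\hat z))\asymp\delta$. The push therefore changes $p$ by at most $CK'\Delta$. By (B.7), it increases $\ell$ by at least $cd\Lambda(s_1)\delta=cK'\sigma$. Since $\ell(\hat z)\ge d\Psi(Fp)-CK\sigma$, we get $\hat z^\delta\in\mathcal G_z$ for a fixed $c_3>0$ and all large $C_2$.

The Kullback–Leibler divergence of the law of $\xi^\delta$ from that of $\xi$ is at most
$$\delta^2(\|\xi_0\|^2/2+d)\le CK'^2.$$
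The inequality $\mathbb P'(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2$ then gives $Q_h(z,\mathcal G_z)\ge\frac14e^{-CK'^2}$. Once $C_2$ is fixed, this is at least a negative power of $2n$.

It remains to check acceptance. Let $\mathsf D(p)=d(\Psi(Fp)-\Psi(p))$ be the typical gain in one step. Take $y\in\mathcal G_z$, take $z'$ within distance $1/d$ of $z$, and put $p'=p(z')$. Both $s$ and $G$ are quadratic forms in $z-\mathscr N$, so $\|p'-p\|\le C\Delta$. Lemma 2.2, (B.6) and (B.7) give
$$W\ge\mathsf D(p')+\tfrac{c_3}2K'\sigma,\qquad\mathsf D(p')\ge0,$$
$$b(z')\le\mathsf D(p')+CK\sigma,\qquad b(y)\le\mathsf D(p(y))+CK\sigma .$$
For large $C_2$, it follows that $W\ge\max\{\sigma,b(z')\}$. This proves (G2) and (G3), and also (G1) in part (a).

In part (b) we also need $W\ge b(y)$. Put $w=\tau/s_1\in(0,1]$. The map $F$ moves points by $O(\tau)$ and has derivative $I+O(\tau)$. By (B.6), $\|\nabla\mathsf D\|\le Cd\tau\Lambda(s_1)/s_1^2$ on the segment from $p(y)$ to $Fp'$. Hence
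$$\mathsf D(p(y))\le\mathsf D(Fp')+CK'\sigma w .$$
Along the flow started at $p'$, the concavity in (B.7) gives
$$\mathsf D(Fp')-\mathsf D(p')=d\int_0^{2r_0}\min\{r,2r_0-r\}\,\ddot\Psi\,dr\le-cd\Lambda(s_1)w^2\le-c\,\sigma w\sqrt{dw}.$$
Combining these bounds,
$$W-b(y)\ge\sigma\Big(\tfrac{c_3}4K'+w\big(c\sqrt{dw}-CK'\big)\Big).$$
The right side is nonnegative if $w\le c_3/(4C)$. For larger $w$ it is nonnegative because $K'/\sqrt d$ is small. Now (B.8), with $B=0$, proves (G1).

By (G1) and Lemma 2.1, the rows $P(z,\cdot)$ and $P(z',\cdot)$ overlap in mass at least $\beta^2/2$ whenever $\operatorname{dist}(z,z')\le\beta/(4d)$.

**Step 4: reaching a warm distribution.** By (G1), $P(z,\cdot)$ dominates $\beta^2$ times the law of $\hat z$ conditioned on $\mathcal G_z$. Since $\Psi\le C$, Lemma 2.1 bounds the density of this law with respect to $\pi_S$ by
$$\beta^{-1}(Cd)^d\exp\big(-\inf_{\mathcal G_z}\ell\big).\tag{B.9}$$
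If $\gamma<\infty$, then (G2) gives $\ell\ge-Cd\log d$ on $\mathcal G_z$. We may take $T=1$ and $\log M\le Cd\log d+\log(1/\beta)$.

For $\gamma=\infty$ we add a drift argument. It uses only (G1)–(G3) with $z'=z$, and the bounds $\|x\|^2/2\le U\le\kappa\|x\|^2/2$, where $\ell=-U-d\log s$. Put $H=2-\ell/d$. Then $H\ge1$, $H\asymp1/s$ and $\sigma\asymp(H\wedge d)^{3/2}$.

First, if $W=\ell(y)-\ell(z)\le0$, then
$$a(z,y)\le Ce^W/\beta.\tag{B.10}$$
For LB-SMTM, (2.1) gives $a\le Ne^W$, and we may assume $\beta\le1/N$. For a bounded weight, $\omega(z,y)\le e^W$ and $\omega(y,z)\ge1/2$. Also $\omega(z,\cdot)\ge c$ on $\mathcal G_z$. The denominator in (2.1) is therefore at least $c(1+X)$, where $X$ counts the $N-1$ candidates that fall in $\mathcal G_z$. The binomial bound $\mathbb E[N/(1+X)]\le1/\beta$ gives (B.10).

By (B.10), the expected decrease of $\ell$ in one iteration is at most $C/\beta$. Together with (G3), this gives
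$$PH-H\le d^{-1}\big(C/\beta-c\beta^2(H\wedge d)^{3/2}\big)\qquad\text{on }\{s\le s_0\}.$$
Let $H_0=C_4\beta^{-2}$ with $C_4$ large, and suppose first that $H_0\le d$. The function
$$V=\int_1^H(y\wedge d)^{-3/2}\,dy$$
is increasing and concave in $H$. Hence $PV-V\le-c\beta^2/d$ on $\{H\ge H_0\}$.

From any state, with probability at least $\beta^2$, the first step lands where $H\le Cd$, and thus where $V\le C$. By optional stopping and Markov's inequality, the chain then reaches $\{H\le H_0\}$ within $Cd/\beta^2$ iterations with probability at least $1/2$. At the next step, (B.9) applies with $H\le H_0+C$ on $\mathcal G_z$. Further steps preserve the density bound. If $H_0>d$, the first step already lands where $H\le CH_0$.

Thus hypothesis 2 of Lemma 2.5 holds with mass $\beta^4/2$ and
$$T\le Cd/\beta^2,\qquad\log M\le Cd(\log d+\beta^{-2}).$$
In all cases, Lemma 2.5 gives $T_{\rm mix}\le C\beta^{-C}d\log d$. ∎

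### B.3. Proof of Proposition 3.4

Here $\Psi$ depends only on $s$, and
$$\frac{d\Psi}{d\log s}=\frac{(\gamma-1)(1-s)}{2+(\gamma-1)s},$$
read as $(1-s)/s$ when $\gamma=\infty$. This is nonnegative on $(0,1]$ and at least $c$ on $(0,2/3]$.

Since $h^2d\le1$, we have $\lambda^2\ge1/2$ and $\tau\ge h^2d/4$. Thus $\|x\|\ge3/h$ implies $s\le2d/\|x\|^2\le\tau$. It follows that
$$s_1\le2\tau,\qquad s_2-s_1=\lambda\tau u\ge\tau/2,\qquad s_2\le1-\lambda^3<2/3.$$
In particular, $s_2\ge5s_1/4$.

Apply Lemma 2.2 and the union bound used before (B.5). Except with probability $CNe^{-cd}$, every candidate has $s(\hat z_i)\le1.05\,s_1$, and $0.95\,s_2\le s(z_1^*)\le1$. Then $\ell(z_1^*)\ge\ell(\hat z_i)+cd$ for all $i$, and (B.5) completes the proof. ∎

## Appendix C. Proofs in Section 4

### C.1. Proof of Theorem 4.1

Part (b) is Theorem 3.1(a) for the Gaussian with $A=\operatorname{diag}(1,\kappa,\dots,\kappa)$.

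For part (a), normalise $U(0)=0$ and let $s_0$ be a small absolute constant. Suppose first that $s\le s_0$. Decompose
$$\xi=\xi_1\,(uv/\|v\|,-\|v\|)+(\zeta,0),\qquad\zeta\perp v.$$
The projected proposal is $\hat x=kx+k'\zeta$, where $k$ and $k'>0$ depend only on $\xi_1$ and $\|\zeta\|$. By the symmetry of $\zeta$, the event
$$1\le\xi_1\le2,\qquad d/2\le\|\xi\|^2\le2d,\qquad\nabla U(kx)\cdot\zeta\le0$$
has probability at least $c$. We work on this event and write $\hat s=s(\hat z)$.

We have $\hat\lambda\ge1-1/d$ and
$$\hat s-s=(1-\hat\lambda)u+\hat\lambda h\|v\|\xi_1\in[c/d,\,3/d].$$
Substituting $x=\sqrt d\,v/s$ and $\hat x=\sqrt d\,\hat v/\hat s$, and using $\|v\|/s\ge s^{-1/2}$, gives
$$\hat x\cdot(x-\hat x)=\frac d{\hat s}\Big(\hat\lambda\Big(1+\frac{h\xi_1\|v\|}s\Big)-1\Big)\ge\frac1{2\hat s\sqrt s}.$$
In particular $k^2\|x\|^2\le\|\hat x\|^2\le k\|x\|^2$, so $0\le k\le1$. The two Hessian bounds give
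$$U(\hat x)\le U(kx)+\|\hat x\|^2-k^2\|x\|^2,\qquad U(kx)\le U(x)-\tfrac12(1-k^2)\|x\|^2.$$
Since $(1+k^2)/2\ge k$, we obtain $U(x)-U(\hat x)\ge\hat x\cdot(x-\hat x)$. The Jacobian term satisfies
$$d\log(\hat s/s)\le d(\hat s-s)/\sqrt{s\hat s}\le3/\sqrt{s\hat s}.$$
For small $s_0$ and large $d$, therefore,
$$\ell(\hat z)-\ell(z)\ge\frac1{4\hat s\sqrt s}\ge c\,s_1^{-3/2}.$$

If $s>s_0$, Lemma 2.3 gives $\ell(\hat z)\ge\ell(z)-C$ and $\hat s\ge s_0/2$ with probability at least $3/8$.

By (2.2), properties (G1)–(G3) thus hold with $z'=z$, with $\sigma=s_1^{-3/2}$, and with constant $\beta$ and $K$. In particular $\alpha_h\ge c$ everywhere. By (2.3) and Lemma 2.1, hypothesis 1 of Lemma 2.5 holds with constant overlap and $\delta=c/d$. Steps 1 and 4 of Appendix B.2 supply the isoperimetry and hypothesis 2. Hence $T_{\rm mix}\le Cd\log d$. ∎

### C.2. Proof of Theorem 4.2

Rescale so that $a_0=1$. Constants here depend only on $f_0$. Then
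$$C^{-d}e^{-\|x\|_p^p}\le\pi(x)\le C^de^{-\|x\|_p^p}.$$
Let $b=\max_i\|\Sigma^{-1/2}e_i\|$, attained at the index $i$. Hadamard's inequality gives $\det\Sigma^{-1/2}\le b^d$. By Lemma 2.1 and a change of variables, for every $x$ and every Borel set $E\subset\mathbb R^d$,
$$\alpha_h(x)\le\mathbb P(\hat x\notin E)+\Big(\frac{Cb\sqrt d}\theta\Big)^d\int_E\min\Big\{s(y)^d,\ s(x)^d\frac{\pi(y)}{\pi(x)}\Big\}\,dy.\tag{C.1}$$

Let $r=\max\{d^{1/p},1/(b\theta)\}$. One of the two points $x=\pm re_i$ satisfies $\|\Sigma^{-1/2}(x-\mu)\|\ge br$. Fix this point, so that $s(x)\le2/(br)^2$.

Suppose $r=d^{1/p}$. Then $\pi(x)\ge C^{-d}$ and $b\theta r\ge1$. Taking $E=\mathbb R^d$ in (C.1) gives
$$\alpha_h(x)\le\Big(\frac{C\sqrt d}{b\theta r^2}\Big)^d\le(Cd^{1/2-1/p})^d.$$

Suppose instead that $r=1/(b\theta)>d^{1/p}$. Then $\|z-\mathscr N\|\le2\theta$. With probability at least $1-e^{-2d}$ we have $\|\xi\|\le3\sqrt d$. In that case $\|\hat z-z\|\le3\theta$, and so $s(\hat z)\le13\theta^2$. Since $d/r^p\le1$,
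$$\int1\wedge\frac{\pi(y)}{\pi(x)}\,dy\le C^d\int\exp\Big(\frac d{r^p}\big(r^p-\|y\|_p^p\big)\Big)dy\le(Crd^{-1/p})^d.$$
Taking $E=\{s\le13\theta^2\}$ in (C.1) gives
$$\alpha_h(x)\le e^{-2d}+(Cd^{1/2-1/p})^d.$$

As $p<2$, in both cases $\alpha_h(x)<2e^{-2d}$ for large $d$. Lemma 2.4 completes the proof. ∎

## Appendix D. Proof of Theorem 5.1

**A good step size at every state.** We assign to each $z$ a step size $h(z)\in\mathcal H$ with $h(z)\ge sh_0/4$, and a set $\mathcal G_z$, such that
$$Q_{h(z)}(z,\mathcal G_z)\ge c,\qquad\pi_S\ge c\max\{\pi_S(z),\pi_*\}\ \text{ on }\mathcal G_z.\tag{D.1}$$

If $\pi_S(z)\le\pi_*$, take $h(z)=d^{-1/2}$. This is at least $sh_0$ because $h_0\le1/(4d)$. With probability at least $c$, both $\xi_{d+1}\le0$ and $\|\xi\|^2\ge9d/16$. Then $u(\hat z)\le4/5$, that is, $\|\hat x\|\le3R$. This gives (D.1).

Otherwise $\|x\|<D$ by (5.1), so $s\ge R^2/D^2\ge4^{-J}$. Take $h(z)=4^{-j}h_0$, where $j\ge0$ is the least integer with $4^{-j}\le s$. Then $sh_0/4\le h(z)\le sh_0$, and Lemma 2.3 gives (D.1).

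**The hypotheses of Lemma 2.5.** Inequality (2.2) holds for the mixture proposal. Hence (2.3) holds for each $h\in\mathcal H$, with its right side divided by $J+2$. Order two states so that $\pi_S(z')\le\pi_S(z)$. By (D.1) and Lemma 2.1, their rows overlap in mass at least $c/J$ whenever $\operatorname{dist}(z,z')\le c\,h(z)$.

This gives hypothesis 1 in the spherical metric, with $\delta=c4^{-J}h_0$. It also gives it in the Euclidean metric, with $\delta=c'/\sqrt{Ld}$ for small $c'$. Indeed, $\delta\le R$, so $s$ varies by a factor of at most $3$ on the segment from $x$ to $x'$. Thus
$$\operatorname{dist}(z,z')\le3s\delta/R\le48c'h(z).$$

Next, $U-\min U\le8LR^2$ on $\{\|x\|\le3R\}$. By (5.1), the maximum of $\pi_S$ is attained in $\{\|x\|\le D\}$. Therefore
$$\max\pi_S\le\pi_*\,e^{8LR^2}(2D^2/R^2)^d.$$
Also $\max\pi_S\ge c$, since the area of $\mathbb S^d$ is bounded in $d$. By (D.1), (2.2) and Lemma 2.1, hypothesis 2 holds with
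$$T=1,\qquad\beta=c/J,\qquad\log M\le C\big(LR^2+d\log(LD^2)\big).$$

**Part (a).** Let $\|x\|\ge16\kappa R$. Using $\log(1+y^2)\le y$ and $d\le LR^2$,
$$U(x)-\min U-d\log(1+\|x\|^2/R^2)\ge\frac m8\|x\|^2-LR\|x\|\ge16LR^2.$$
This proves (5.1). We have $J\le C\log(2\kappa)$ and $\log M\le C(\kappa d+d\log(\kappa d))$. By the Bakry–Ledoux theorem, $\pi$ has Gaussian isoperimetry in $\mathbb R^d$ with $\psi=\sqrt m$. Hence $(\psi\delta)^{-2}\le C\kappa d$, and Lemma 2.5 gives the result.

**Part (b).** For $U=d\,\phi(x^TAx/d)$, the bounds $\phi'\le1$ and $y|\phi''(y)|\le1$ give $\|\nabla^2U\|\le6\kappa$. The function $\Psi$ of Appendix B.2 is bounded below on $\mathcal D\cap\{s\ge1/5\}$. Since $\gamma>1$, it tends to $-\infty$ uniformly as $s\to0$. So (5.1) holds with $D=C\sqrt d$, and $J\le C$. Apply Lemma 2.5 on the sphere with $\delta=c/d$, $\log M\le Cd\log d$, and $\psi=c\sqrt d$ from Step 1 of Appendix B.2.

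**Part (c).** Here $U=2\sum_i\log\cosh(x_i/2)$. Thus $\|\nabla^2U\|\le1$ and $U\ge\|x\|-2d$. Condition (5.1) holds with $D=Cd^2$, so $J\le C\log d$ and $\log M\le Cd\log d$. The logistic law has a positive Cheeger constant. By Bobkov and Houdré (1997), the products of such a law have exponential isoperimetry in the Euclidean metric, with a constant independent of $d$. Lemma 2.5 gives $T_{\rm mix}\le Cd^2\log^4d$. ∎
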